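# Root-Exponential Convergence of Determinant Relaxations of the Sine–Jacobi Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the isospectral problem behind the Hessian-drift gain of Chebyshev-exact two-step recurrences: minimize $\int m^{3/2}$ over the densities on the line whose Birman–Schwinger determinant is $\cosh\sqrt s$. Pasechnyuk-Vilensky and Takáč came within $10^{-5}$ of the sine energy $c_{\sin}$ while prescribing the determinant at only three scales. We determine what $r$ scales can give. For the best choice of scales, the relaxed minimum lies below $c_{\sin}$ by $e^{-2\pi\sqrt{3r}}$, up to powers of $r$. Thus no finite relaxation is exact, and accuracy $\varepsilon$ costs $(1+o(1))\log^2(1/\varepsilon)/(12\pi^2)$ determinants. The conjectured asymptotic optimality of the sine–Jacobi recurrence follows along the way, without computer assistance.

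We transport a density by the mass of its ground state. The excited spectrum then becomes the set of singular values of an operator that depends linearly on one unknown function. The Lagrange multipliers of these singular values decrease, and they are generated by a Markov function plus an analytic term. Gaussian quadrature of that function produces certificates. A quantitative inverse spectral construction produces feasible densities with the matching energy deficit.

## 1. Introduction

### 1.1. The question

A *density* is a nonzero integrable function $m\ge0$ on $\mathbb R$. Its energy is $E(m)=\int m^{3/2}$, and $K_m$ is the operator on $L^2(\mathbb R)$ with kernel $\sqrt{m(x)}\,e^{-|x-x'|}\sqrt{m(x')}$. This operator is positive, with trace $\int m$. Write its nonzero eigenvalues as $2/\mu_j(m)$, where $\mu_0(m)<\mu_1(m)\le\cdots$, and put
$$D_m(s)=\det\Bigl(I+\frac s2K_m\Bigr)=\prod_{j\ge0}\Bigl(1+\frac s{\mu_j(m)}\Bigr).$$

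These objects arise in [2] from two-step gradient recurrences that end in the Chebyshev polynomial. The sensitivity of such a recurrence to a drifting Hessian is bounded below through the Green energy of its Jacobi matrix. For long recurrences this leads to the minimization of $E$ subject to $D_m(s)\equiv\cosh\sqrt s$. The sine density $m_*$, which comes from the sine–Jacobi recurrence of [1], satisfies this constraint and has energy $c_{\sin}=1.1426921798\ldots$

The bounds of [2] use very little of the constraint. For a finite set $S\subset(0,\infty)$ of *scales*, let
$$\mathcal A(S)=\Bigl\{m:\ \int m=1,\ \ \mu_0(m)=\frac{\pi^2}4,\ \ \operatorname{tr}K_m^2=\frac23,\ \ D_m(s)=\cosh\sqrt s\ \ (s\in S)\Bigr\}.$$
This is the relaxed class of [2] with arbitrary scales. We do not require boundedness or compact support, and $m_*\in\mathcal A(S)$. In [2], one well-chosen scale brings the lower bound within $3\cdot10^{-5}$ of $c_{\sin}$. Three scales bring it within $9\cdot10^{-6}$, and those three leave a gap of at least $7\cdot10^{-8}$.

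Why do so few determinants give so many digits, and what does each further digit cost? We answer this by estimating
$$\Delta_r=\inf_{|S|\le r}\Bigl(c_{\sin}-\inf_{\mathcal A(S)}E\Bigr).$$

### 1.2. Main results

**Theorem 1.1 (The rate of the relaxations).** There is an absolute constant $C$ such that, for all $r\ge2$,
$$r^{-C}e^{-2\pi\sqrt{3r}}\ \le\ \Delta_r\ \le\ C\,r^{3/2}e^{-2\pi\sqrt{3r}} .$$

The lower bound persists when the root mass and many eigenvalues are also prescribed.

**Theorem 1.2 (Feasible densities for every set of scales).** There is an absolute constant $C$ with the following property. For $r\ge2$ and every $S$ with $|S|\le r$, some $m\in\mathcal A(S)$ satisfies
$$\int\sqrt m=1,\qquad \mu_j(m)=\pi^2(j+\tfrac12)^2\quad(j\le r^3),\qquad E(m)\le c_{\sin}-r^{-C}e^{-2\pi\sqrt{3r}} .$$

The inequality behind the upper bound also transfers to matrices.

**Corollary 1.** Let $J$ range over the symmetric tridiagonal $N\times N$ matrices with nonnegative off-diagonal entries and characteristic polynomial $2^{1-N}T_N$. Then
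$$\lim_{N\to\infty}\ \inf_J\ N^{-3}\sum_i[(I-J)^{-1}]_{ii}^2=c_{\sin}.$$

This is Hypothesis 1 of [2]. It replaces the factor $1.000004$ in [2, Theorem 1.2] by $1$.

### 1.3. Structure of the argument

*Step 1: from densities to singular values* (Section 2). A density is compared with $m_*$ at points of equal ground-state mass. In this coordinate a tangent inequality for $E$ holds on the whole relaxed class.

*Step 2: the multipliers* (Section 3). We expand the tangent in squared eigenfunctions and show that the coefficients decrease. Ky Fan's inequality then bounds $E$ by a function of the spectrum. An error in the coefficients costs only its square.

*Step 3: certificates* (Section 4). We approximate the function that generates the coefficients by a rational function. Each pole uses one determinant.

*Step 4: feasible densities* (Section 5). No choice of poles approximates substantially better. Duality turns this fact into a direction of descent, and a fixed-point argument makes the resulting density exactly feasible.

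Appendices A–D give the proofs in the same order. The only numerical input is the evaluation of a few elementary functions in Section B.3.

### 1.4. Related work

The closest work is [2], from which we take the problem, the Legendre description of $m_*$, and the idea of a tangent inequality in a coordinate attached to the ground state. Our coordinate differs from the one used there. That paper constructs a feasible density below $c_{\sin}$ for one set of three scales. For general finite sets, its Theorem 6.1 excludes locally sharp $C^1$ bounds but does not treat exact level sets. The sequel [3] extends the framework to Jacobi polynomials, with bounds that meet at the index $\alpha=1/2$; our case is $\alpha=-1/2$. Methods with longer memory are treated in [4]. We know of no earlier rate, in either direction, for these relaxations.

Root-exponential rational approximation begins with Newman [5]. We use Ganelius's Blaschke products [6] and the quadrature method for Markov functions of Gonchar [7]; see also [8, 9]. Lemma 1 and the logarithmic integral in Proposition 7 adapt these classical arguments. Rational approximation of string impedances also underlies optimal grids [10]. Biorthogonal systems for squared eigenfunctions are standard in inverse spectral theory [11], and the partner operator below is the usual Darboux transform.

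## 2. From densities to singular values

Throughout, $C$ and $c$ denote positive absolute constants, and
$$\kappa=\frac{\pi^2}4,\qquad k_j=j+\tfrac12,\qquad \mu_j=\pi^2k_j^2,\qquad \nu_j=\mu_j-\kappa .$$
For $j\ge1$ put $x_j=\nu_j^{-1/2}$ and $x_j(m)=(\mu_j(m)-\kappa)^{-1/2}$. For $0<t<1$ put $\theta=\pi t$ and $d=\min\{t,1-t\}$. The Legendre functions are $\mathsf P_\nu,\mathsf Q_\nu$; on $(-1,1)$, $\mathsf Q_j$ is the mean of its two boundary values. Their standard identities are taken from [12, Chapter 14].

### 2.1. The sine reference

We recall the following from [2, Appendix B]. The functions $\upsilon_j=\sqrt{\pi k_j\sin\theta}\,\mathsf P_j(\cos\theta)$ are an orthonormal basis of $L^2(0,1)$, and
$$-\upsilon_j''+V\upsilon_j=\mu_j\upsilon_j,\qquad V=-\frac{\pi^2}{4\sin^2\theta}.$$
The functions $l=\sqrt{\sin\theta}\,\mathsf P_{-1/2}(\cos\theta)$ and $\bar l(t)=l(1-t)$ solve this equation at energy zero, with $l'\bar l-l\bar l'=2$. The operator $\sum_j\mu_j^{-1}\langle\cdot,\upsilon_j\rangle\upsilon_j$ has kernel $G(t,t')=\frac12l(t\wedge t')\bar l(t\vee t')$. Finally,
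$$\phi:=l\bar l\asymp d\log(1/d),\qquad c_{\sin}=\int_0^1\phi^2 .$$

Put $\beta=\upsilon_0'/\upsilon_0$ and $A=\partial_t-\beta$. The associated Legendre functions $e_j=x_jA\upsilon_j$, $j\ge1$, are a second orthonormal basis. They are the eigenfunctions, with eigenvalues $\mu_j$, of the partner operator
$$\mathscr H=AA^*+\kappa=-\partial_t^2+\frac{3\pi^2}{4\sin^2\theta}.$$
Let $X_*=\sum_{j\ge1}x_j\langle\cdot,e_j\rangle\upsilon_j$, so that $X_*g$ is the solution of $AF=g$ orthogonal to $\upsilon_0$. With $\zeta(t)=\int_0^t\upsilon_0^2$, the operator $X_*^*X_*=(\mathscr H-\kappa)^{-1}$ has kernel
$$\frac{\zeta(t)(1-\zeta(t'))}{\upsilon_0(t)\upsilon_0(t')}\quad(t\le t'),\qquad\text{and hence}\qquad\sum_{j\ge1}x_j^2e_j^2=\frac{\upsilon_0^2}{\pi^2}. \tag{1}$$

### 2.2. The stretch of a density

Let $\mu_0(m)=\kappa$. By [2, Theorem 3.1] there is a ground state $0<u\in H^1\cap C^1$ with $-u''+u=\kappa mu$, and
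$$\int(F'^2+F^2)=\kappa\int mF^2+\int u^2\bigl((F/u)'\bigr)^2\qquad(F\in H^1(\mathbb R)). \tag{2}$$

**Definition 1.** Normalize $\int mu^2=1$ and define $t(x)$ by $\zeta(t(x))=\int_{-\infty}^xmu^2$. Write the images of $\sqrt m\,dx$ and $m\,dx$ under this map as $y\,dt$ and $\varphi\,dt$. We call $y$ the *stretch* of $m$.

The map is an isomorphism of measure spaces from $mu^2dx$ to $\upsilon_0^2dt$. Therefore $y>0$ almost everywhere, $\varphi=y\sqrt m$, and
$$E(m)=\int_0^1\frac{\varphi^2}y\,dt,\qquad \int\sqrt m=\int_0^1y\,dt. \tag{3}$$
For $m_*$ one has $y=1$ and $\varphi=\phi$. Let $\Pi_0$ be the projection onto $\upsilon_0$, and put $\Theta(R)=R(I+\kappa R)^{-1}$. Functions of $t$ act by multiplication.

**Proposition 1.**

(i) If $\mu_0(m)=\kappa$, the operator $Y=X_*y$ has singular values at most $x_j(m)$, and every bounded $\psi\ge0$ satisfies
$$\int\psi\varphi\ \ge\ \operatorname{tr}\Bigl(\psi\Bigl[\frac2\kappa\Pi_0+2\Theta(YY^*)\Bigr]\Bigr).$$
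Both inequalities are equalities if $m>0$ almost everywhere.

(ii) Every continuous $y$ with $\frac12\le y\le2$ is the stretch of a positive density with $\mu_0(m)=\kappa$.

The derivative of this trace in $y$ is expressed by the operator
$$\mathcal T\psi(t)=8\int_0^1\bigl(A_tG(t,t')\bigr)^2\psi(t')\,dt'=2(A\bar l)^2\int_0^tl^2\psi+2(Al)^2\int_t^1\bar l^2\psi .$$

**Proposition 2 (Tangent inequality).** Let $\mu_0(m)=\kappa$ and $\mu_1(m)\ge4\kappa$. For every $\psi\ge0$ with $\psi^2=O(d)$,
$$E(m)\ge c_{\sin}-\|\psi-\phi\|_2^2-\int_0^1(y-1)(\psi^2-\mathcal T\psi).$$

The hypothesis holds on every $\mathcal A(S)$, because there $2/\mu_1(m)\le1-8/\pi^2<2/\pi^2$.

## 3. The multipliers of the sine density

To turn the last integral into spectral data, we expand $\phi^2-\mathcal T\phi$ in the functions $e_j^2$. The coefficients are best described through Legendre functions on $(1,\infty)$. For $\rho>0$ put
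$$p=\sqrt{\sinh\rho}\,\mathsf P_{-1/2}(\cosh\rho),\qquad q_k=\sqrt{\sinh\rho}\,\mathsf Q_{k-1/2}(\cosh\rho),\qquad q=\frac2\pi q_0 ,$$
and define
$$U=p^2q^2-p^4,\qquad B(\pi^2k^2)=12k^2\int_0^\infty q_k^2\,U'\,d\rho,\qquad g_j=\frac{\nu_j^{3/2}}{\mu_j^2}B(\mu_j).$$

**Proposition 3 (Markov representation).** There is $s_0>1$ such that $B=B_0+M$ on $(s_0,\infty)$. Here $B_0$ is analytic in $|\mu|>s_0$ and vanishes at infinity, and
$$M(\mu)=\int_{s_0}^\infty\frac{\omega(s)\,ds}{\mu+s},\qquad \omega(s)\asymp s^{-1/2}\log^2s .$$

In particular $M(\mu)\asymp\mu^{-1/2}\log^2(2\mu)$ for $\mu\ge1$.

**Theorem 3.1 (Expansion and order).** One has
$$\phi^2-\mathcal T\phi=\sum_{j\ge1}g_jx_je_j^2,\qquad g_1>g_2>\cdots>0 .$$

The order of the multipliers gives a global bound. The free function $\psi$ in Proposition 2 makes the bound stable under a change of multipliers.

**Theorem 3.2 (Spectral certificates).** Let $\tilde g_1\ge\tilde g_2\ge\cdots\ge0$ with $\tilde g_j=O(1/j)$. Every density with $\mu_0(m)=\kappa$ and $\mu_1(m)\ge4\kappa$ satisfies
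$$E(m)\ge c_{\sin}-\sum_{j\ge1}\tilde g_j\bigl(x_j(m)-x_j\bigr)-C\Bigl\|\frac1\phi\sum_{j\ge1}(\tilde g_j-g_j)x_je_j^2\Bigr\|_2^2 .$$

## 4. Certificates from finitely many determinants

Put $\Psi(\mu)=\frac12\int_\mu^\infty B(v)v^{-2}dv$. In the variable $x=(\mu-\kappa)^{-1/2}$, its derivative at $x_j$ is $g_j$. A pole $(\mu+s)^{-1}$ of $B$ contributes to $2\Psi$ the term
$$\int_\mu^\infty\frac{dv}{v^2(v+s)}=\frac1{s\mu}-\frac{\log(1+s/\mu)}{s^2}. \tag{4}$$
The sum of (4) over the spectrum of $m$ depends only on $\int m$ and $D_m(s)$. We therefore approximate $M$ by a sum of poles. Put
$$L_n=e^{2\pi\sqrt{n/3}},\qquad\text{so that}\qquad L_n^{-3}=e^{-2\pi\sqrt{3n}} .$$

**Lemma 1 (Positive quadrature).** For every $n\ge1$ there is $M_n(\mu)=\sum_{i=1}^n\alpha_i/(\mu+s_i)$, with $\alpha_i,s_i>0$, such that
$$0\le M(\mu)-M_n(\mu)\le C\,M(\mu)\min\{1,(\sqrt\mu/L_n)^{3/2}\}\qquad(\mu\ge1).$$

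The certificate uses these nodes, with $n=r-\lceil\sqrt r\rceil$, and $\lceil\sqrt r\rceil$ further scales in $[1,2]$. The further scales control $B_0$ and the lowest eigenvalues with negligible error. What remains is the square of the quadrature error, which has order $L_n^{-3}\log^3L_n$.

## 5. Feasible densities below the sine energy

In this section and Appendix D, $r$ is large, $|S|\le r$, $L=L_r$ and $N=r^3$. The sign $\lesssim$ means an inequality up to a factor $r^C$, uniformly in $S$.

We perturb the partner operator by continuous potentials $W$ on $(0,1)$ with $W(1-t)=W(t)$. They are measured by
$$\|W\|=\sup_t\frac{d^2|W(t)|}{\varpi(1/d)},\qquad \varpi(k)=\frac{(k/L)^{3/2}}{(1+k/L)^2}.$$
Let $\tilde\mu_1<\tilde\mu_2<\cdots$ be the eigenvalues of the form sum $\mathscr H+W$.

**Proposition 4 (Eigenvalues).** If $\eta=\|W\|\le1/r$, then for all $j\ge1$
$$|\tilde\mu_j-\mu_j|\le C\eta\,k_j\varpi(k_j),\qquad \Bigl|\tilde\mu_j-\mu_j-\int We_j^2\Bigr|\lesssim\eta^2k_j\varpi(k_j).$$

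**Proposition 5 (Realization).** If $\eta=\|W\|\le1/r$, there is a positive density $m_W$ with $\mu_0(m_W)=\kappa$, $\mu_j(m_W)=\tilde\mu_j$ for $j\ge1$, and $\int\sqrt{m_W}=1$. Its stretch satisfies $|y-1|\le C\eta\min\{1,(Ld)^{-3/2}\}$.

**Proposition 6 (Energy).** If moreover $\tilde\mu_j=\mu_j$ for $j\le N$, then
$$\Bigl|E(m_W)-c_{\sin}-\frac12\sum_{j>N}\int_{\mu_j}^{\tilde\mu_j}\frac{B(\mu)}{\mu^2}\,d\mu\Bigr|\lesssim\eta^2L^{-3}.$$

By (4), the remaining constraints of $\mathcal A(S)$ are sums of the same form, with $B$ replaced by elements of
$$\mathcal P=\operatorname{span}\bigl\{1,\mu^{-1},\dots,\mu^{-\lceil\sqrt r\rceil},\ (\mu+s)^{-1}\ (s\in S)\bigr\}.$$
The available descent is thus governed by the distance from $M$ to $\mathcal P$ in the norm
$$|f|_*=\sup_{k\ge N}|f(\pi^2k^2)|\,\varpi(k)/k^2 .$$

**Proposition 7 (Rational functions).** Let $\mathcal P^+=\mathcal P+\mathbb RM_{4r}$.

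(i) For $f\in\mathcal P^+$, $\mu=\pi^2k^2$ and $k\ge N$, one has $|\mu f'(\mu)|\le Cr^2|f|_*k^2/\varpi(k)$.

(ii) For $f\in\mathcal P^+$, one has $\sum_{j>N}|f(\mu_j)|\varpi(k_j)/k_j^3\lesssim|f|_*$.

(iii) For $f\in\mathcal P$, one has $|M-f|_*\gtrsim L^{-3}$.

A perturbation of size $\eta$ therefore gains about $\eta L^{-3}$ and loses about $\eta^2L^{-3}$. Taking for $\eta$ a sufficiently high power of $1/r$ gives Theorem 1.2.

## 6. Discussion

The exponent comes from the ends of the sine profile. The region $d<1/L$ carries energy $L^{-3}$, up to logarithms, and $r$ poles resolve the profile down to $d\approx1/L_r$. Inverting Theorem 1.1 shows that the least number of determinants giving accuracy $\varepsilon$ is $(1+o(1))\log^2(1/\varepsilon)/(12\pi^2)$.

The densities of Theorem 1.2, like $m_*$, do not have compact support. Their truncations have convergent energies and observations. The same loss therefore applies to any lower bound for compactly supported densities that is continuous in the observations.

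We have not determined the power of $r$ in Theorem 1.1. Its constants are not evaluated, so it does not improve the numerical enclosure of [2] for the three scales used there.

## Appendix A. The stretch and the tangent inequality

### A.1. Legendre estimates

We use the representation
$$\mathsf Q_{k-1/2}(\cosh\rho)=e^{-k\rho}\int_0^\infty\frac{e^{-k\tau}\,d\tau}{2\sqrt{\sinh(\tau/2)\sinh(\rho+\tau/2)}} . \tag{5}$$
Put $f_j=\sqrt{\sin\theta}\,\mathsf P_j(\cos\theta)$ and $\bar f_j=\sqrt{\sin\theta}\,\mathsf Q_j(\cos\theta)$. For $j\ge1$ put $\hat e_j=-\frac2{\pi\nu_j}(Af_j\cdot A\bar f_j)'$, which is symmetric about $t=\frac12$.

**Lemma 2.**

(i) $\int f_j\bar f_j\,(\upsilon_i^2)'=\frac\pi2\delta_{ij}$ and $\int\hat e_je_i^2=\delta_{ij}$.

(ii) $e_j^2\le C\min\{1,(k_jd)^3\}$, $\ |(\upsilon_j^2)'|\le Ck_j$, and $|\hat e_j|\le C\max\{1,(k_jd)^{-1/2}\}$.

(iii) Let $K,\Lambda\ge1$, and let $\chi\in C_c^4(K,2K)$ satisfy $|\chi^{(i)}|\le(\Lambda/K)^i$ for $0\le i\le4$. Then
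$$\Bigl|\sum_j\chi(k_j)\hat e_j\Bigr|\le C\Lambda^4K\min\{(Kd)^{-1/2},(Kd)^{-4}\}.$$

*Proof.* (i) Write $[e,f]=ef'-e'f$. Let $f,\bar f$ solve a Schrödinger equation at energy $\mu$, and let $e$ solve it at energy $\mu'\ne\mu$. Differentiation gives
$$(e^2)'f\bar f-e^2(f\bar f)'=\frac{([e,f][e,\bar f])'}{\mu-\mu'} .$$
If instead $e$ is a multiple of $f$, the left side equals $-e^2[f,\bar f]$. In both applications, $[e,f][e,\bar f]$ and $e^2f\bar f$ vanish at the end points. Integrate, using $[f_j,\bar f_j]=-\pi$ and $[Af_j,A\bar f_j]=-\pi\nu_j$.

(ii) By symmetry let $\theta\le\pi/2$, and write $k=k_j$. At $\rho=i\theta$, formula (5) reads $\mathsf Q_j-\frac{i\pi}2\mathsf P_j=e^{-ik\theta}I(k,\theta)$. Since $|\sinh(i\theta+\tau/2)|\ge\sin\theta$ and $|\coth(i\theta+\tau/2)|\le1/\sin\theta$,
$$|\partial_k^a\partial_\theta^bI|\le Ck^{-a}\theta^{-b}(k\theta)^{-1/2}\qquad(a\le4,\ b\le2).$$
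Also $A(\sqrt{\sin\theta}\,h)=\pi\sqrt{\sin\theta}\,\partial_\theta h$. These facts give the three bounds for $k\theta\ge1$. For $k\theta\le1$, use them for $\mathsf Q_j$, together with $|\mathsf P_j|\le1$, $|\partial_\theta\mathsf P_j|\le k^2\theta$ and $|\partial_\theta^2\mathsf P_j|\le k^2$.

(iii) For $Kd\le1$ apply (ii). For $k\theta\ge1$, the preceding estimate gives $\hat e_j=\operatorname{Im}(e^{-2ik\theta}b(k,\theta))$ with $|\partial_k^ab|\le Ck^{-a}$. Sum by parts four times, using $|e^{2i\theta}-1|\asymp\theta$. ∎

### A.2. Proof of Proposition 1

(i) The map $\mathcal U:\sqrt m\,uf\mapsto\upsilon_0f$, where $f$ is read as a function of $t$ on the right, is unitary from $L^2(\{m>0\})$ onto $L^2(0,1)$. For $F=uf\in H^1$ put $g=uf'$ and write
$$\mathcal U(\sqrt m\,F)=\alpha\upsilon_0+Xg,\qquad Xg\perp\upsilon_0 .$$
The number $\alpha$ can be chosen freely, and every compactly supported $g\in L^2(\mathbb R)$ occurs. For $\alpha=0$, the min–max principle and (2) give $\|g\|^2\ge(\mu_1(m)-\kappa)\|Xg\|^2$. Hence $X$ extends to a bounded operator on $L^2(\mathbb R)$.

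Since $\frac12e^{-|x-x'|}$ is the kernel of $(1-\partial_x^2)^{-1}$,
$$\tfrac12\langle K_mh,h\rangle=\sup_{F\in H^1}\bigl\{2\langle\sqrt m\,F,h\rangle-\|F\|_{H^1}^2\bigr\}.$$
By (2), $\|F\|_{H^1}^2=\kappa\alpha^2+\kappa\|Xg\|^2+\|g\|^2$. Maximizing over $\alpha$ and $g$ gives
$$\mathcal UK_m\mathcal U^*=\frac2\kappa\Pi_0+2\Theta(XX^*).$$
Thus the singular values of $X$ are the numbers $x_j(m)$.

On $\{m>0\}$ one has $t'(x)=mu^2/\upsilon_0^2$ and $y=\upsilon_0^2/(\sqrt m\,u^2)$. If $g$ is supported on this set, then $df=(g/u)\,dx=y\,(\mathcal Ug)\,\upsilon_0^{-1}dt$. This says that $A(Xg)=y\,\mathcal Ug$. So $Y=X\mathcal U^*$ is a restriction of $X$, and $YY^*\le XX^*$, with equality if $m>0$ almost everywhere. The claims follow because $\Theta$ is operator monotone and $\int\psi\varphi=\operatorname{tr}(\psi(t(x))K_m)$.

(ii) Let $f_+$ and $f_-$ be positive solutions of $(\upsilon_0^2y^{-2}f')'=\kappa\upsilon_0^2f$ that are bounded at $0$ and at $1$, respectively. They are obtained by Volterra iteration. Each is monotone, is bounded away from zero, and grows logarithmically at the other end. Normalize $\upsilon_0^2y^{-2}(f_+'f_--f_+f_-')=2$ and put
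$$x=\tfrac12\log(f_+/f_-),\qquad u=(f_+f_-)^{-1/2},\qquad \sqrt m=\frac{\upsilon_0^2}{yu^2}.$$
Then $x$ maps $(0,1)$ onto $\mathbb R$, with $dx=u^2y^2\upsilon_0^{-2}dt$. Hence $\sqrt m\,dx=y\,dt$, $mu^2dx=\upsilon_0^2dt$, and $\int m=\int\upsilon_0^2f_+f_-<\infty$.

The equation for $f_+$ becomes $(u^2f_x)_x=\kappa mu^2f$. Together with $uf_+=e^x$, it gives $-u''+u=\kappa mu$. As $u$ is bounded, $\sqrt m\,u$ is a positive eigenfunction of $K_m$ with eigenvalue $2/\kappa$. So $\mu_0(m)=\kappa$, and the stretch is $y$. ∎

### A.3. Proof of Proposition 2

From $Al=\kappa\upsilon_0^{-1}\int_0^t\upsilon_0l$ and reflection,
$$(Al)^2\le\frac{Ct^3}{1-t},\qquad (A\bar l)^2\le\frac{C(1-t)^3}t,\qquad\text{so}\qquad \mathcal T1\le Cd. \tag{6}$$
By (1), $\int y^2\upsilon_0^2=\pi^2\|Y\|_{\rm HS}^2<\infty$. The integrals of $\psi^2y$ and $y\,\mathcal T\psi$ therefore converge.

Put $a=y-1$, $Z=X_*a$, $R=YY^*$, $R_*=X_*X_*^*$, $\delta R=R-R_*$ and $\Sigma=(I+\kappa R_*)^{-1}$. The resolvent identity gives
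$$\Theta(R)-\Theta(R_*)=\Sigma\,\delta R\,\Sigma-\kappa\,\Sigma\,\delta R\,(I+\kappa R)^{-1}\delta R\,\Sigma . \tag{7}$$
The operator $ZX_*^*$ is symmetric, so $\delta R=2ZX_*^*+ZZ^*=Z(Y+X_*)^*$. Moreover, $\sqrt\kappa\,\|Y+X_*\|\le3^{-1/2}+8^{-1/2}<1$. The subtracted term in (7) is thus at most $\Sigma ZZ^*\Sigma$, and
$$\Theta(R)-\Theta(R_*)\ge2\,\Sigma X_*\,a\,X_*^*\Sigma .$$

The operator $X_*^*\Sigma=\sum_j\mu_j^{-1}\langle\cdot,\upsilon_j\rangle A\upsilon_j$ has kernel $A_tG(t,t')$, and $\frac2\kappa\Pi_0+2\Theta(R_*)$ has kernel $2G$. Proposition 1 therefore gives
$$\int\psi\varphi\ge\int\psi\phi+\frac12\int a\,\mathcal T\psi .$$
Insert this into $E(m)\ge\int(2\psi\varphi-\psi^2y)$, which follows from (3). ∎

## Appendix B. The multipliers

### B.1. Proof of Proposition 3

The functions $p,q$ solve $f''=-f/(4\sinh^2\rho)$. They are analytic in $\operatorname{Re}\rho>0$ and grow at most linearly in $|\arg\rho|\le\pi/3$. At the origin, $U'=\frac8{\pi^2}\rho\log^2\rho+O(|\rho\log\rho|)$.

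Insert (5) into the definition of $B$, and rotate $\rho$ and $\tau$ to a common ray in this sector. On such a ray,
$$\Bigl|\frac{\sinh\rho}{\sinh(\tau/2)\sinh(\rho+\tau/2)}\Bigr|\le\frac C{|\tau|}.$$
The ray of argument $-\frac12\arg k$ continues $B(\pi^2k^2)$ analytically to $|\arg k|<2\pi/3$. Rescale $\rho$ and $\tau$ by $|k|$. Then $q_k^2$ is asymptotic to $\rho K_0(k\rho)^2$, where $K_0$ is the modified Bessel function. Dominated convergence and $\int_0^\infty x^2K_0(x)^2dx=\pi^2/32$ give
$$B(\pi^2k^2)=(3+o(1))\,k^{-1}\log^2|k|\qquad(|k|\to\infty),$$
uniformly in $|\arg k|\le\pi/2$.

Consequently $\omega(s):=-\pi^{-1}\operatorname{Im}B(-s+i0)\sim\frac34s^{-1/2}\log^2s$. For large $s_0$, apply Cauchy's formula on $\{|\mu|>s_0\}\setminus(-\infty,0]$. The cut contributes $M$, and the circle contributes $B_0$. ∎

### B.2. Proof of Theorem 3.1: the expansion

*The coefficients.* Put $c_j=\frac2\pi\int_0^1f_j\bar f_j\,(\phi^2)'$ for $j\ge0$. As a function of $z=\cosh\rho$,
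$$\phi^2=(1-z^2)\,\mathsf P_{-1/2}(z)^2\,\mathsf P_{-1/2}(-z)^2$$
is analytic in the half-strip $\operatorname{Re}\rho>0$, $0<\operatorname{Im}\rho<\pi/2$. On the three sides of the half-strip we have the following.

- On $\rho=i\theta$, $\operatorname{Re}q_{k_j}^2=\pi f_j\bar f_j$.
- On $\operatorname{Im}\rho=\pi/2$, $\phi^2$ is real and $q_{k_j}^2$ is imaginary.
- On $\rho>0$, the connection formula gives $\phi^2=-p^2(q\pm ip)^2$, whose real part is $-U$.

Integrate $q_{k_j}^2\,d(\phi^2)$ around the half-strip and take real parts. The integrand decays exponentially at infinity, and we obtain
$$c_j=-\frac4{\pi^2}\int_0^\infty q_{k_j}^2U'=-\frac{B(\mu_j)}{3\mu_j},\qquad\text{so}\qquad g_jx_j=-3c_j\Bigl(1-\frac\kappa{\mu_j}\Bigr). \tag{8}$$

*Completeness.* By Proposition 3, $\sum k_j|c_j|<\infty$. By Lemma 2, the symmetric function $h=\phi^2-\sum c_j\upsilon_j^2$ has a bounded derivative and satisfies $\int f_j\bar f_jh'=0$ for all $j$. In the variable $z=\cos\theta$ this reads $\int_{-1}^1\mathsf P_j\mathsf Q_j\,h'\,dz=0$, where $h'$ is still the derivative in $t$. Now
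$$\mathsf P_j\mathsf Q_j(z)=\frac12\,\mathrm{p.v.}\!\int_{-1}^1\frac{\mathsf P_j(z')^2}{z-z'}\,dz',$$
and the $\mathsf P_j^2$ span the even polynomials. The finite Hilbert transform of the odd function $h'$ is even and orthogonal to these polynomials, so it vanishes. This transform is injective on $L^2(-1,1)$ [13, §4.3]. Since $h(0)=0$, we conclude that $\phi^2=\sum c_j\upsilon_j^2$.

*Division by $\mu_j$.* Let $\mathcal L=\partial^3-4V\partial-2V'$. Then $\mathcal L\upsilon_j^2=-4\mu_j(\upsilon_j^2)'$, and the kernel of $\mathcal L$ is spanned by $l^2,l\bar l,\bar l^2$. Put
$$H=\bar l^2\int_0^tl^2\phi+l^2\int_t^1\bar l^2\phi .$$
Three differentiations, using $(\bar l^2)'l^2-(l^2)'\bar l^2=-4\phi$, give $\mathcal LH=-6(\phi^2)'$. Thus $\sum c_j\upsilon_j^2/\mu_j-\frac23H$ lies in the kernel of $\mathcal L$. It is $O(d)$, whereas every nonzero element of the kernel has a logarithmic factor at one of the ends. Hence $\sum c_j\upsilon_j^2/\mu_j=\frac23H$.

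*Passage to the partner.* If $A^*Af=\nu f$, then $(\partial+2\beta)(Af)^2=-\nu(\partial-2\beta)f^2$. For $f=\upsilon_j$, this and (8) give, in the sense of distributions,
$$(\partial+2\beta)\sum_{j\ge1}g_jx_je_j^2=(\partial-2\beta)(3\phi^2-2\kappa H).$$
For $f=l,\bar l$, where $\nu=-\kappa$, it gives
$$(\partial+2\beta)\mathcal T\phi=2\kappa(\partial-2\beta)H-4\phi(\phi'-2\beta\phi).$$
The two sides of the claimed expansion therefore have the same image under $\partial+2\beta$. Their difference is a bounded multiple of $\upsilon_0^{-2}$, hence zero. ∎

### B.3. Proof of Theorem 3.1: the order

Since $g_j\to0$, it suffices to prove $g_j>g_{j+1}$. Put $w=p^2$, $v=w'$ and $F=U'/v$. The function $p$ is positive and strictly concave, so $v>0$ and $v^2/w=4p'^2$ decreases. By definition,
$$g_j=\frac{12}\pi\int F\,d\sigma_j,\qquad d\sigma_j=b_jq_{k_j}^2\,dw,\qquad b_j=\frac{(j(j+1))^{3/2}}{k_j^2}.$$
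We add to $F$ a function with known integrals, and compare the sum with its value at the point where $\sigma_j-\sigma_{j+1}$ changes sign.

*Two moments.* Let $p_\epsilon\sim\sqrt\rho$ solve $p_\epsilon''=(\epsilon-\frac14\sinh^{-2}\rho)p_\epsilon$, with $\epsilon$ small. The Wronskian $q_kp_\epsilon'-q_k'p_\epsilon$ goes from $1$ to $0$ and has derivative $(\epsilon-k^2)q_kp_\epsilon$. Integration by parts gives $\int q_k^2\,d(p_\epsilon^2)=\frac12(k^2-\epsilon)^{-1}$. The value and the derivative at $\epsilon=0$ are
$$\int q_k^2\,dw=\frac1{2k^2},\qquad\int q_k^2T\,dw=\frac1{2k^4},\qquad T=\frac{2I}v+2\int_0^\rho\frac Iw\,d\rho,\qquad I=\int_0^\rho w\,d\rho. \tag{9}$$

*Elementary bounds.* We use $w$ as the variable. Put $h=\mathsf P_{-1/2}(\cosh\rho)^4$. Integrating Legendre's equation twice gives $1-\rho^2/16\le\mathsf P_{-1/2}(\cosh\rho)\le1$, so $1-\rho^2/4\le h\le1$. The equation for $p$ gives $2wv'=v^2-h$, that is,
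$$\frac d{dw}\,\frac{v^2-1}w=\frac{1-h}{w^2}.$$
The differentiated quotient vanishes at $w=0$. Hence $v\ge1$, $v$ increases and $\rho\le w$; then $v^2\le1+w^2/4$. It follows that $w^2/(2v)\le I\le w^2/2$. Differentiating (9),
$$\frac{dT}{dw}=\frac{2w}{v^2}+\frac I{wv}\Bigl(1+\frac h{v^2}\Bigr).$$
This is at most $3w$. For $w\le1$ it is at least $2.8w/(1+w^2/4)$, because $h/v^2\ge\frac35$. For $w\ge1$ it is at least $2$, because $w/v^2\ge\frac45$. The minimum of $5.6\log(1+w^2/4)-2w$ on $[0,1]$ is $-0.770\ldots$, attained at $w=2.8-\sqrt{3.84}$. Therefore
$$T\le1.5w^2,\qquad T\ge1.35w^2\ \ (w\le0.52),\qquad T>2w-0.8 .$$

Let $\lambda=q_0/p$ and $\ell=\log(8/w)$. Then $d\lambda/dw=-1/(wv)$, and $\lambda-\ell\to0$ at $w=0$. Hence $\ell\le\lambda\le\ell+w^2/16$. Since $U=w^2(4\lambda^2/\pi^2-1)$,
$$F=w\Bigl[\frac8{\pi^2}\Bigl(\lambda^2-\frac\lambda v\Bigr)-2\Bigr]\ \ge\ F_0(w):=w\Bigl[\frac8{\pi^2}(\ell^2-\ell)-2\Bigr]\qquad(w\le1).$$

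*The function $\Gamma=F+T$.* We consider three ranges.

- For $w\le0.2$, $\lambda\ge\log40$ gives $dF/dw\ge\frac8{\pi^2}(\lambda^2-3\lambda)-2>0$. So $\Gamma$ increases there.
- For $0.2\le w\le0.52$, $\Gamma\ge F_0(w)+1.35(0.7w-0.35^2)$. This minorant is concave and exceeds $1.23$ at both ends.
- For $w\ge0.52$, write $F=q^2+(w/v)(q^2)'-2w$, where $w/v\ge\frac12$. With $\xi=e^{-2\rho}$,
$$q=\frac{2\sqrt2}\pi\int_0^{\pi/2}\Bigl(\frac{1-\xi}{1-\xi\sin^2\alpha}\Bigr)^{1/2}d\alpha .$$
Thus $q^2/2$ is an average of geometric means of concave decreasing functions of $\xi$. So $q^2$ is concave and decreasing in $\xi$, and it equals $2$ at $\xi=0$. This gives $(q^2)'\ge0$ and $q^2+\frac12(q^2)'\ge2$. Hence $\Gamma\ge2+T-2w>1.2$.

At $\rho=0.14$ the elementary bounds give $w\le0.1402$, $\lambda\le4.047$ and $1/v\ge0.997$, so $\Gamma<1.16$. Consequently
$$\Gamma(\rho)-\Gamma(\rho_0)\ \text{ has the sign of }\ \rho-\rho_0\qquad\text{whenever }0<\rho_0\le0.14. \tag{10}$$

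*The crossing point.* Write $k=k_j$. By the Wronskian identity, $\mathsf Q_{j+1}/\mathsf Q_j$ decreases from $1$ to $0$ as $\rho$ increases. By (5) it is at most $e^{-\rho}$. Thus $\sigma_j-\sigma_{j+1}$ changes sign once, from negative to positive, at the point $\rho_j$ where
$$\Bigl(\frac{\mathsf Q_{j+1}}{\mathsf Q_j}\Bigr)^2=\vartheta_j:=\frac{b_j}{b_{j+1}}=\Bigl(\frac j{j+2}\Bigr)^{3/2}\Bigl(\frac{2j+3}{2j+1}\Bigr)^2<\frac k{k+1}.$$
The numbers $\vartheta_j$ increase, and $\sqrt{\vartheta_j}=0.731\ldots,\ 0.832\ldots,\ 0.876\ldots$ for $j=1,2,3$. From $\mathsf Q_0=\log\coth(\rho/2)$ and the three-term recurrence we obtain, to four decimals:

| $\rho$ | $\mathsf Q_0$ | $\mathsf Q_1$ | $\mathsf Q_2$ | $\mathsf Q_2/\mathsf Q_1$ |
|---|---|---|---|---|
| 0.12 | 2.8146 | 1.8349 | 1.3649 | 0.7438 |
| 0.14 | 2.6609 | 1.6870 | 1.2249 | 0.7261 |

At $\rho=0.14$ one also has $\mathsf Q_3/\mathsf Q_2<0.77$ and $e^{-\rho}<0.87$. Hence $\rho_1>0.12$, and $\rho_j<0.14$ for every $j\ge1$.

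For $j\ge2$ we claim that $\rho_j\ge0.2/k^2$. The identity $(z+1)\partial_z(\mathsf Q_{j+1}-\mathsf Q_j)=(j+1)(\mathsf Q_{j+1}+\mathsf Q_j)$ shows that $\mathsf Q_j-\mathsf Q_{j+1}$ is at most its limit $1/(j+1)$ at $z=1$. At $\rho=0.2/k^2$ this gives
$$\mathsf Q_j\ge\log\frac2\rho-\log(2k)=\log(5k)>\frac73,\qquad \Bigl(\frac{\mathsf Q_{j+1}}{\mathsf Q_j}\Bigr)^2\ge\Bigl(1-\frac1{2j+3}\Bigr)^2>\frac k{k+1},$$
which proves the claim.

*Conclusion.* By (10), $\int(\Gamma-\Gamma(\rho_j))\,d(\sigma_j-\sigma_{j+1})>0$. Put $\Lambda_j=\vartheta_j(k+1)^2/k^2$ and $\delta=k^{-2}-(k+1)^{-2}$. By (9), $g_j>g_{j+1}$ follows once $\Lambda_j>1$ and
$$\Gamma(\rho_j)\ge\frac1{k^2}+\frac\delta{\Lambda_j-1}. \tag{11}$$
For $j=1$, $\Lambda_1=1.4849\ldots$ and the right side of (11) is below $1.04$. The left side is at least $F_0(0.12)>1.06$.

For $j\ge2$ one has $\delta\le2/(k^2(k+1))$ and
$$\Lambda_j=\frac{k+1}k\Bigl(\frac{1-\frac14k^{-2}}{1-\frac14(k+1)^{-2}}\Bigr)^{3/2}\ge\frac{k+1}k\Bigl(1-\frac\delta2\Bigr)\ge1+\frac1k-\frac1{k^3}.$$
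So the right side of (11) is at most $3/k^2$. The left side is at least $F_0(0.2/k^2)>3.6/k^2$, because there $\ell\ge\log250$. ∎

### B.4. Proofs of Theorem 3.2 and Corollary 1

The operator $\mathcal K=\phi^{-1}\mathcal T$ has a nonnegative kernel. By (6), the square of its Hilbert–Schmidt norm is at most $C\int_0^{1/2}dt/(t\log^2t)<\infty$. By Theorem 3.1, $\mathcal K\phi<\phi$ on $(0,1)$. If the spectral radius of $\mathcal K$ is positive, the Krein–Rutman theorem gives a nonnegative eigenfunction of $\mathcal K^*$ for it. Pairing that eigenfunction with $\phi$ shows that the spectral radius is less than one. Hence $(I-\mathcal K)^{-1}$ is bounded on $L^2$ and preserves positivity.

Put $\Xi=\sum g_jx_je_j^2$ and $\tilde\Xi=\sum\tilde g_jx_je_j^2$. Both are $O(d)$ by (1). Iterate $\psi\mapsto(\tilde\Xi+\mathcal T\psi)^{1/2}$, starting from $\psi=0$. The iterates increase and, by (6), stay below a large constant. Their limit satisfies
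$$\psi^2-\mathcal T\psi=\tilde\Xi,\qquad \psi^2=O(d).$$
Moreover,
$$|\psi-\phi|\le\frac{|\psi^2-\phi^2|}\phi\le\frac{|\tilde\Xi-\Xi|}\phi+\mathcal K|\psi-\phi|,$$
so $\|\psi-\phi\|_2\le C\|(\tilde\Xi-\Xi)/\phi\|_2$.

Finally, $x_j\int ye_j^2=\langle Ye_j,\upsilon_j\rangle$. By Ky Fan's inequality and Proposition 1, $\sum_{j\le n}\langle Ye_j,\upsilon_j\rangle\le\sum_{j\le n}x_j(m)$ for every $n$. Since $\tilde g_j$ is nonincreasing and nonnegative, summation by parts gives
$$\int(y-1)\tilde\Xi\le\sum_j\tilde g_j\bigl(x_j(m)-x_j\bigr).$$
Proposition 2 now proves Theorem 3.2. ∎

For Corollary 1 we use [2, Theorems 2.3–2.5]. They attach to each $J$ a density $m_J$ whose energy is the normalized sum in the corollary, with $\sum_j|\mu_j(m_J)^{-1}-\mu_j^{-1}|\to0$ uniformly in $J$. They also show that the sine–Jacobi matrices attain the limit $c_{\sin}$.

Let $m=(\mu_0(m_J)/\kappa)\,m_J$. The factor tends to one, $\mu_0(m)=\kappa$, and
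$$\sum_j(x_j(m)-x_j)^2\le\sum_j|x_j(m)^2-x_j^2|\longrightarrow0$$
uniformly in $J$. Apply Theorem 3.2 with $\tilde g=g\in\ell^2$. ∎

## Appendix C. The upper bound

### C.1. Proof of Lemma 1

Ganelius's lemma [6] states that for $\alpha>0$ and every $n$ there are $a_1,\dots,a_n>0$ with
$$\max_{0\le x\le1}x^\alpha\prod_i\Bigl|\frac{x-a_i}{x+a_i}\Bigr|\le C_\alpha e^{-\pi\sqrt{\alpha n}}.$$
Take $\alpha=\frac34$, $x=\mu^{-1/2}$ and $b_i=1/a_i$. Then
$$\prod_i\Bigl(\frac{\sqrt\mu-b_i}{\sqrt\mu+b_i}\Bigr)^2\le C(\sqrt\mu/L_n)^{3/2}\qquad(\mu\ge1). \tag{12}$$

Put $\Omega(s)=\prod_i(s+b_i^2)^2$. The measure $\omega\,ds/\Omega$ on $(s_0,\infty)$ has finite moments up to order $2n-1$. Let $s_i$ and $\alpha_i/\Omega(s_i)>0$ be the nodes and weights of its $n$-point Gauss rule. If $\deg P\le n$ and $P(-\mu)=1$, the rule is exact for the polynomial $(\Omega(s)-\Omega(-\mu)P(s)^2)/(s+\mu)$. Therefore
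$$M(\mu)-M_n(\mu)=\Omega(-\mu)\Bigl[\int\frac{P(s)^2\omega(s)\,ds}{\Omega(s)(s+\mu)}-\sum_i\frac{\alpha_iP(s_i)^2}{\Omega(s_i)(s_i+\mu)}\Bigr].$$
Choosing $P$ to vanish at the nodes gives $M\ge M_n$.

For the upper bound, discard the sum and take $P$ proportional to $P_0(s)=\operatorname{Re}\prod_j(b_j+i\sqrt s)^2$. This polynomial satisfies $P_0^2\le\Omega$ on $(0,\infty)$ and $P_0(-\mu)\ge\frac12\prod_j(b_j+\sqrt\mu)^2$. Hence $M-M_n$ is at most $4M$ times the left side of (12). It is also at most $M$. ∎

### C.2. Proof of the upper bound in Theorem 1.1

Since $\Delta_r\le c_{\sin}$, we may assume that $r$ is large. Put $n_0=\lceil\sqrt r\rceil$, $n=r-n_0$ and $L=L_n$, so that $L\asymp L_r$. Let $S$ consist of the nodes of $M_n$ and $n_0$ distinct points of $[1,2]$. Let $m\in\mathcal A(S)$.

*The multipliers.* Put
$$B_n=B-M+M_n,\qquad \tilde g(\mu)=(\mu-\kappa)^{3/2}\mu^{-2}B_n(\mu),\qquad \tilde g_j=\tilde g(\mu_j).$$
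For large $\mu$ one has $B_n=B_0+M_n$, where $M_n$ is positive and decreasing. Hence, uniformly in $n$,
$$\tilde g'(\mu)\le\mu^{-5/2}\bigl(C-c\,\mu M_n(\mu)\bigr).$$
The function $\mu M_n(\mu)$ increases, $M_n\to M$ pointwise, and $\mu M(\mu)\to\infty$. So there is a fixed $j_0$, with $\mu_{j_0}>2s_0$, such that $\tilde g$ decreases to zero on $[\mu_{j_0},\infty)$ for all large $n$. By the strict order in Theorem 3.1, also $\tilde g_1>\cdots>\tilde g_{j_0}$ for large $n$. Theorem 3.2 therefore applies.

*The quadratic term.* Lemma 1 gives
$$|\tilde g_j-g_j|\,x_j\le Ck_j^{-3}\log^2(2k_j)\min\{1,(k_j/L)^{3/2}\}.$$
Splitting the sum at $k_j=1/d$ and using Lemma 2(ii), we get
$$\sum_j|\tilde g_j-g_j|\,x_je_j^2\le Cd^2\log^2(1/d)\min\{1,(Ld)^{-3/2}\}.$$
The last term of Theorem 3.2 is thus at most
$$C\int_0^{1/2}t^2\log^2t\,\min\{1,(Lt)^{-3}\}\,dt\le CL^{-3}\log^3L. \tag{13}$$

*The low spectrum.* The entire function $D_m(s)-\cosh\sqrt s$ is bounded by $2e^{|s|/2}$ and has $n_0$ zeros in $[1,2]$. Divide by these zeros and apply the maximum principle on $|s|=n_0$. This bounds the function by $\epsilon=(C/n_0)^{n_0}=o(L^{-3})$ on the fixed disc $|s|\le2\mu_{j_0+1}$.

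Put $\varrho=\frac12(\mu_{j_0}+\mu_{j_0+1})$. By Rouché's theorem, $\mu_j(m)=\mu_j+O(\epsilon)$ for $j\le j_0$, and $\mu_j(m)>\varrho$ for $j>j_0$.

*The linear term.* The indices $j\le j_0$ contribute $O(\epsilon)$. The function $\Psi_n(\mu)=\frac12\int_\mu^\infty B_n(v)v^{-2}dv$ has derivative $\tilde g$ in the variable $x$, so it is convex in $x$ for $x\le x_{j_0}$. Hence
$$\sum_{j>j_0}\tilde g_j(x_j(m)-x_j)\le\sum_{j>j_0}\bigl[\Psi_n(\mu_j(m))-\Psi_n(\mu_j)\bigr].$$
Split $\Psi_n$ according to $B_n=M_n+B_0$. For the part coming from $M_n$, the sum over all $j\ge0$ vanishes by (4). Since $0\le M_n\le M$, its sum over $j>j_0$ is $O(\epsilon)$.

The part $\Psi^0$ coming from $B_0$ is analytic in $|\mu|>s_0$ and vanishes at infinity. By the residue theorem, its sum equals, up to sign,
$$\frac1{2\pi i}\oint_{|s|=\varrho}\Psi^0(-s)\,d\log\frac{D_m(s)}{\cosh\sqrt s}=O(\epsilon).$$
Altogether $E(m)\ge c_{\sin}-CL^{-3}\log^3L$, which is the required bound. ∎

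## Appendix D. The lower bound

We shall repeatedly use $\varpi\le1$ and
$$(k'/k)^{-1/2}\le\varpi(k')/\varpi(k)\le(k'/k)^{3/2}\qquad(k\le k'). \tag{14}$$

### D.1. Proof of Proposition 4

As forms, $|W|\le\eta d^{-2}\le C\eta\mathscr H$. Lemma 2(ii) and (14) give
$$\int|W|e_i^2\le C\eta\,k_i\varpi(k_i).$$
Fix $j$. For real $z$ with $|z-\mu_j|\le k_j$, put $R_j(z)=\sum_{i\ne j}(\mu_i-z)^{-1}\langle\cdot,e_i\rangle e_i$. In $|W|^{1/2}R_j(z)|W|^{1/2}$, the terms with $k_i>2k_j$ have total norm at most $C\eta$, by the form bound. The other terms have trace norm at most
$$C\eta\sum_{i\ne j,\ k_i\le2k_j}\frac{k_i\varpi(k_i)}{k_j|i-j|}\le C\eta\,\varpi(k_j)\log(2k_j)\le C\eta\log L .$$
Note that $\eta\log L\to0$ as $r\to\infty$.

Write $W^{1/2}=|W|^{1/2}\operatorname{sgn}W$. If $z$ is an eigenvalue of $\mathscr H+W$, eliminating the component orthogonal to $e_j$ gives
$$z-\mu_j=\bigl\langle W^{1/2}e_j,\ (I+|W|^{1/2}R_j(z)W^{1/2})^{-1}|W|^{1/2}e_j\bigr\rangle .$$
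So every eigenvalue in the window $|z-\mu_j|\le k_j$ satisfies both asserted bounds, and none lies on its boundary. The same holds for $\tau W$ with $0\le\tau\le1$. By continuity in $\tau$, the $j$-th eigenvalue stays in the window. ∎

### D.2. Proof of Proposition 5

Put $\mathsf v=\min\{1,(Ld)^{-3/2}\}$. Define a symmetric function $h$ by
$$h(t)=1+\int_t^{1/2}\frac{\zeta(t')-\zeta(t)}{\upsilon_0(t')^2}\,W(t')h(t')\,dt'\qquad(0<t\le\tfrac12).$$
Then $h/\upsilon_0$ solves $(\mathscr H+W-\kappa)f=0$. Since $\int_t^{1/2}t'|W|\,dt'\le C\eta\mathsf v(t)$, Gronwall's inequality gives $h=1+O(\eta\mathsf v)$.

Let $\tilde\upsilon$ be the positive multiple of $\upsilon_0/h$ with norm one. Define $\tau(t)$ by $\int_0^{\tau(t)}\tilde\upsilon^2=\zeta(t)$, and put $y=\tau'=\upsilon_0(t)^2/\tilde\upsilon(\tau)^2$. For $t\le\frac12$ one has $\int_0^tt'\mathsf v\,dt'\le Ct^2\mathsf v(t)$. This gives in turn
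$$\tilde\upsilon/\upsilon_0=1+O(\eta\mathsf v),\qquad \tau/t=1+O(\eta\mathsf v),\qquad y=1+O(\eta\mathsf v).$$
The other half follows by symmetry.

Let $m_W$ be the density with stretch $y$ given by Proposition 1(ii). Then $\int\sqrt{m_W}=\int y=1$. By (1), the unitary change of variable from $t$ to $\tau$ turns $Y^*Y$ into the operator with kernel
$$\frac{\int_0^\tau\tilde\upsilon^2}{\tilde\upsilon(\tau)}\cdot\frac{\int_{\tau'}^1\tilde\upsilon^2}{\tilde\upsilon(\tau')}\qquad(\tau\le\tau').$$
The two factors solve $(\mathscr H+W-\kappa)f=0$ and have Wronskian one. Up to multiples, they are the only solutions that are square integrable at $0$ and at $1$, respectively. So this is the kernel of $(\mathscr H+W-\kappa)^{-1}$, and Proposition 1(i) gives $\mu_j(m_W)=\tilde\mu_j$. ∎

### D.3. Proof of Proposition 6

Put $a=y-1$, $\sigma=y^2-1$ and $\sigma_j=\int\sigma e_j^2$.

*The energy.* Proposition 1(i) holds with equality. In (7) we have $\delta R=X_*\sigma X_*^*$, and the subtracted term lies between $0$ and $C\,\Sigma X_*\sigma^2X_*^*\Sigma$. Taking diagonals gives, almost everywhere,
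$$\varphi=\phi+\tfrac12\mathcal T^*a+O\bigl(\mathcal T^*(a^2)\bigr).$$
Since $\mathcal T^*=\mathcal K^*\phi$, we obtain $\|\varphi-\phi\|_2\le C\|\phi a\|_2$. Now use
$$\frac{\varphi^2}y=2\phi\varphi-\phi^2y+\frac{(\varphi-\phi y)^2}y,$$
together with $0\le\mathcal T\phi\le\phi^2$ and Theorem 3.1. The result is
$$E(m_W)=c_{\sin}-\frac12\sum_jg_jx_j\sigma_j+O(\|\phi a\|_2^2).$$
By (13), $\|\phi a\|_2^2\lesssim\eta^2L^{-3}$. Define
$$\mathcal N[f]=\sum_{j\ge1}\bigl[f(\tilde\mu_j)-f(\mu_j)+f'(\mu_j)\nu_j\sigma_j\bigr].$$
Since $\Psi'(\mu_j)\nu_j=-\frac12g_jx_j$, it remains to prove $|\mathcal N[\Psi]|\lesssim\eta^2L^{-3}$.

*Logarithms.* For $f_s(\mu)=\log\frac{\mu+s}{\mu-\kappa}$ one has $\sum_jf_s(\tilde\mu_j)=\log\det(I+(s+\kappa)YY^*)$. Hence
$$\mathcal N[f_s]=\log\det(I+T_s)-\operatorname{tr}T_s,\qquad T_s=(s+\kappa)(\mathscr H+s)^{-1/2}\sigma(\mathscr H+s)^{-1/2}.$$
Lemma 2(ii) gives $\int|\sigma|e_j^2\le C\eta L^{-3/2}k_j^{1/2}$. For $s\ge0$, put $\epsilon_s=(s+\kappa)^{3/4}L^{-3/2}$. Then $\|T_s\|_1\le C\eta\epsilon_s$ and $\|T_s\|\le C\eta$, so
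$$|\mathcal N[f_s]|\le\|T_s\|\,\|T_s\|_1\le C\eta^2\epsilon_s\min\{1,\epsilon_s\}.$$
The same argument gives $\mathcal N[f_s]=O(\eta^2L^{-3})$ on every fixed compact set of complex $s$ that avoids $-\mu_1,-\mu_2,\dots$. By Cauchy's estimate, on such sets
$$\mathcal N[(\mu+s)^{-1}]=O(\eta^2L^{-3}). \tag{15}$$

*Conclusion.* By (4), the part of $\Psi$ that comes from $M$ is
$$\frac12\int_{s_0}^\infty\Bigl(\frac1{s\mu}-\frac{f_s-f_0}{s^2}\Bigr)\omega(s)\,ds .$$
By the preceding bounds, its contribution to $\mathcal N$ is at most
$$C\eta^2L^{-3}+C\eta^2\int_{s_0}^\infty s^{-5/2}\log^2s\ \epsilon_s\min\{1,\epsilon_s\}\,ds\le C\eta^2L^{-3}\log^3L .$$
The remaining part $\Psi^0$ is smooth on $(0,\infty)$ and analytic in $|\mu|>s_0$. Take $j_0$ and $\varrho$ from Section C.2. The terms $j>j_0$ of $\mathcal N[\Psi^0]$ form a Cauchy integral of (15) against $\Psi^0(-s)$ over $|s|=\varrho$. Each term $j\le j_0$ is a fixed multiple of $\nu_j\sigma_j$. Up to sign, this number is the coefficient of the double pole of the left side of (15) at $s=-\mu_j$, so it is also a contour integral of (15). Both contributions are $O(\eta^2L^{-3})$. ∎

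### D.4. Proof of Proposition 7

Substitute $\mu=\pi^2N^2(1-z^2)$ with $\operatorname{Re}z\ge0$. The imaginary axis corresponds to $k=N|1+z|\ge N$. A pole $\mu=-s\le0$ corresponds to the real point $z_s=(1+s/(\pi N)^2)^{1/2}\ge1$. The function
$$\mathsf W(z)=\frac{\varpi(N(1+z))}{N^2(1+z)^2}$$
is analytic in the half-plane. Its modulus is comparable to $\varpi(k)/k^2$ at $k=N|1+z|$.

(i) Let $\mathsf b(z)=\prod\frac{z-z_s}{z+z_s}$, where the product runs over the poles of $f$ with multiplicity. There are at most $6r$ of them. The maximum principle gives $|f\,\mathsf b\mathsf W|\le C|f|_*$ in the half-plane.

Let $\mu'\ge\pi^2N^2$. On the disc $|\mu-\mu'|\le\mu'/r^2$ one has $N^2|1+z|^2\asymp\mu'$ and $\operatorname{Re}z\le C|1+z|/r$. Hence
$$1-\Bigl|\frac{z-z_s}{z+z_s}\Bigr|^2\le\frac{4\operatorname{Re}z}{|1+z|}\le\frac Cr ,$$
and $|\mathsf b|\ge c$ on the disc. Cauchy's estimate proves (i).

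(ii) The function $f$ has $O(r)$ zeros and poles $a_i$. Each interval $|a_i|/r\le\mu\le r|a_i|$ contributes at most $C|f|_*\log r$ to the sum. The rest of $[N,\infty)$, split also at $k=L$, consists of $O(r)$ intervals. On each of them, $|f|\varpi/k^2$ is comparable, with absolute constants, to a multiple of $k^e$ with $e\in\mathbb Z+\frac12$. Since $|e|\ge\frac12$, each such interval contributes at most $C|f|_*$.

(iii) Now $\mathsf b$ has $r'\le r+\lceil\sqrt r\rceil$ factors. Put $\mathsf F=\mathsf b^2\mathsf W\,(1+z)^{-1}(1+z/L)^{-1}$. By Cauchy's theorem, the integral of $f\mathsf F$ over the imaginary axis vanishes. Applying the Poisson formula to each $(\mu+s)^{-1}$ gives
$$\frac1{2\pi}\int_{i\mathbb R}(M-f)\,\mathsf F\,|dz|=\int_{z_{s_0}}^\infty\omega\bigl(\pi^2N^2(z^2-1)\bigr)\,\mathsf F(z)\,dz .$$
The left side has modulus at most $C|M-f|_*\log L$. The integrand on the right is nonnegative, and it is $\gtrsim L^{-3/2}z^{-5/2}\mathsf b^2$ on $[2,2L]$.

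Each factor of $\mathsf b$ has modulus at most one, and $\int_0^\infty\log\bigl|\frac{z-z_s}{z+z_s}\bigr|\frac{dz}z=-\frac{\pi^2}2$. Jensen's inequality for the probability measure $dz/(z\log L)$ therefore gives
$$\int_2^{2L}z^{-3/2}\mathsf b^2\,\frac{dz}z\ge c\exp\Bigl(-\frac34\log L-\frac{\pi^2r'}{\log L}\Bigr)\ge cL^{-3/2}.$$
The last step uses $\pi^2r/\log L=\frac34\log L$. This proves (iii). ∎

### D.5. Proofs of Theorem 1.2 and of the lower bound in Theorem 1.1

It suffices to treat large $r$. A density constructed for one large value serves all smaller $r\ge2$ after $C$ is increased.

Give $\mathcal V=\mathbb R^N\times\mathcal P^+$ the norm $\|(v,f)\|=\max\{\|v\|_\infty,|f|_*\}$. For $\|W\|\le1/r$ define $\mathcal F(W)\in\mathcal V^*$ by
$$\langle\mathcal F(W),(v,f)\rangle=\sum_{j=1}^Nv_j\frac{\tilde\mu_j-\mu_j}{k_j\varpi(k_j)}+\sum_{j>N}\int_{\mu_j}^{\tilde\mu_j}\frac{f(\mu)}{\mu^2}\,d\mu .$$
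Let $\mathcal F'$ be its linear part, in which $\tilde\mu_j-\mu_j$ is replaced by $\int We_j^2$ and the integrand is frozen at $\mu_j$. By Propositions 4 and 7(i),(ii), the series converge uniformly, $\mathcal F$ is continuous, and
$$\|\mathcal F(W)-\mathcal F'W\|\lesssim\|W\|^2. \tag{16}$$

*A right inverse.* We show that for every unit vector $(v,f)$ there is $W$ with $\|W\|\lesssim1$ and $\langle\mathcal F'W,(v,f)\rangle\gtrsim1$.

If $|v_j|=1$ for some $j$, take $W=\pm k_j\varpi(k_j)\hat e_j$. The pairing is $1$ by Lemma 2(i). By Lemma 2(ii) and (14), $\|W\|\le CN^{5/2}$.

If $|f|_*=1$, Proposition 7(i) gives an interval $[K,K(1+cr^{-2})]$, with $K\ge N+1$, on which $f$ has one sign and $|f|\varpi/k^2\ge\frac12$. Its length is at least $cr$. Let $\chi\ge0$ be a standard bump function of height one on this interval, and take
$$W=\pm K\varpi(K)\sum_j\chi(k_j)\hat e_j .$$
The pairing is at least $cr^{-2}$. By Lemma 2(iii) and (14), $\|W\|\le Cr^8$.

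By separation, every unit vector of $\mathcal V^*$ has a preimage under $\mathcal F'$ of norm $\lesssim1$. Since $\dim\mathcal V\lesssim1$, lifting an Auerbach basis gives a linear right inverse $\mathcal R$ of $\mathcal F'$ with $\|\mathcal R\|\lesssim1$.

*Exact feasibility.* Let $\epsilon=r^{-C_1}$, where $C_1$ is a large constant. By Lemma 1 and $L_{4r}=L^2$,
$$|M-M_{4r}|_*+\sum_{j>N}|(M-M_{4r})(\mu_j)|\frac{\varpi(k_j)}{k_j^3}\lesssim L^{-9/2}. \tag{17}$$
The same bound holds with each $\mu_j$ replaced by any point within distance $k_j$ of it. Proposition 7(iii) and the Hahn–Banach theorem now give $\xi\in\mathcal V^*$ of norm $\epsilon$ that vanishes on $\mathbb R^N\times\mathcal P$ and satisfies
$$-\langle\xi,(0,M_{4r})\rangle\gtrsim\epsilon L^{-3}.$$
By (16), the map $\xi'\mapsto\xi+\xi'-\mathcal F(\mathcal R\xi')$ sends the ball of radius $2\epsilon$ into itself. Brouwer's theorem gives $W$ with $\mathcal F(W)=\xi$ and $\|W\|\lesssim\epsilon$.

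Testing against $\mathbb R^N$ gives $\tilde\mu_j=\mu_j$ for $j\le N$. Testing against $f=1$ and $f=1/\mu$ gives the mass and the second trace. Testing against $f=(\mu+s)^{-1}$ and using (4) gives $D_{m_W}(s)=\cosh\sqrt s$ for $s\in S$. Thus $m_W\in\mathcal A(S)$, and $\int\sqrt{m_W}=1$ by Proposition 5.

*The energy.* The Taylor polynomial of $B_0$ in $1/\mu$ of degree $\lceil\sqrt r\rceil$ belongs to $\mathcal P$. For $\mu\ge\pi^2N^2$ its error is at most $(C/N^2)^{\sqrt r}\le L^{-9/2}$. Decompose $B$ into this polynomial, its error, $M_{4r}$ and $M-M_{4r}$. Propositions 4 and 6 and (17) give
$$E(m_W)-c_{\sin}\le-r^{-C}\epsilon L^{-3}+r^C\bigl(\epsilon L^{-9/2}+\epsilon^2L^{-3}\bigr),$$
where $C$ does not depend on $C_1$. For $C_1>2C+1$ and large $r$, the right side is at most $-\frac12r^{-C-C_1}L^{-3}$. Since $L^{-3}=e^{-2\pi\sqrt{3r}}$, this proves Theorem 1.2, and with it the lower bound in Theorem 1.1. ∎
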